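# Bottleneck-Aware Bounds on Invertibility for Instance Encoding, with the Optimal Dependence on Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance encoding releases an embedding of a sensitive input in place of the input itself. Hwang, Li, and Maeng recently bounded every adversary's reconstruction error using the Fisher information of the prior and the averaged Gram matrix of the encoder's Jacobian. Averaging, however, hides the encoder's bottleneck. For a nonlinear encoder from $\mathbb R^d$ to $\mathbb R^m$ with $m<d$, the averaged matrix can have full rank, and the bound then decays like $\sigma^2$ in the noise level $\sigma$. We (1) give an explicit bound that is never smaller and decays no faster than $\sigma^{2m/d}$, (2) prove that the best possible bound from these data has order exactly $\sigma^{2m(d-1)/(d^2-m)}$, for all $1\le m<d$, and (3) extend both lower bounds to other norm-based similarity metrics. The optimal order is strictly larger than the one given by rate–distortion and channel-capacity arguments.

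## 1 Introduction

A user who sends data to an untrusted machine learning service can first pass it through an encoder and share only the output. This practice, called *instance encoding*, protects the user only if the output is hard to invert. Testing known attacks cannot establish that, so one wants lower bounds on the error of all attacks.

Maeng et al. [2] obtained such a bound from the van Trees inequality, and Hwang et al. [1] tightened it using the encoder's spectrum. The tightened bound depends on the noise level $\sigma$, the prior's Fisher information matrix $S$, and the average $\bar G$ of the Gram matrix of the encoder's Jacobian. It gives the encoder credit for directions that it suppresses at *every* input. A nonlinear encoder with $m<d$ outputs discards at least $d-m$ directions at each input, but those directions can vary from one input to the next. Then $\bar G$ can have full rank, and the bound treats the encoder as an invertible linear map.

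We show that knowing the single additional number $m$ changes the order of the bound, and we find the exact order. For any $S,\bar G\succ0$ and $1\le m<d$, the largest valid bound that depends only on $(S,\bar G,m,\sigma)$ is

$$\Theta(\sigma^{2\theta})\quad\text{as }\sigma\to0,\qquad \theta=\theta(d,m)=\frac{m(d-1)}{d^2-m}<\frac md<1 .$$

Our contributions are as follows:

- We give an explicit mean-squared error (MSE) bound that contains the MSE bound of [1] and can exceed it by an unbounded factor (Theorem 2). It applies directly to ReLU and MaxPool networks.
- We prove a bound of order $\sigma^{2\theta}$ for all such encoders and all priors with finite Fisher information and variance (Theorem 3).
- We construct smooth encoders that attain this order for any prescribed $S$ and $\bar G$ of full rank (Theorem 4). They also show that, at full rank, these data certify nothing without noise (Corollary 2).
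- We extend both lower bounds to feature-space metrics such as LPIPS (Theorem 5 and Corollary 3), which improves the $\Psi$-bound of [1].

## 2 Background: Reconstruction Bounds

**Bounds from Fisher information.** The bounds of [1, 2] belong to the van Trees family of Gill and Levit [3]. Tsang [4] characterized the best member of that family through a partial differential equation, which requires the whole prior and the Fisher information at every input. Efroimovich [5] proved an entropic van Trees inequality, and Aras et al. [6] extended it to log-concave priors. These entropic bounds do not use $m$, and their error guarantee has order $\sigma^2$ when $\bar G\succ0$. The bounds of Chaudhuri et al. [7] concern unbiased attackers.

**Bounds from channel capacity.** Sending $d$ real numbers over $m$ Gaussian channels is a classical problem [8, 10]. Under a constraint on output power, comparing the rate–distortion function with capacity gives an error of order at least $\sigma^{2m/d}$ [9]. Bourne and Allison [11] recently applied rate–distortion arguments to reconstruction from private training, including in feature space. Such bounds need an entropy estimate for the data. Theorem 2 obtains the classical exponent from $S$ and $\bar G$ instead, and Theorem 3 improves the exponent.

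**Tools from earlier work.** Our explicit bounds combine [3] with the I-MMSE identity [12] and Gaussian reverse water-filling [9]. Passing an MMSE bound through that identity is a known technique (see, *e.g.*, [13]), and Gaussian smoothing of the features also appears in [11]. Our construction takes its nested cubes and thickened tree from Alpert and Guth [14], who built continuous maps with mostly small fibers. We add sharp control of the Jacobian and of the sensitivity to noise.

## 3 Bounding the Encoder's Invertibility Through its Bottleneck

**Threat model.** As in [1], the attacker knows the prior $\pi$ and a map $f:\mathbb R^d\to\mathbb R^m$. It observes

$$e=f(x)+\sigma z,\qquad x\sim\pi,\quad z\sim\mathcal N(0,I_m)\ \text{independent},$$

and outputs $\hat x=\mathrm{Att}(e)$. We write $\mathrm{mmse}(U\mid Y)=\mathbb E\|U-\mathbb E[U\mid Y]\|^2$. Every attack has $\mathbb E\|\hat x-x\|^2\ge\mathrm{mmse}(x\mid e)$. Let $J$ be the Jacobian of $f$, and define

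$$\bar G=\mathbb E[J^\top J],\qquad s_\pi=\nabla\log\pi,\qquad S=\mathbb E[s_\pi s_\pi^\top].$$

Matrix norms are Frobenius norms, and $\sigma>0$ except in Section 3.4.

**Assumption 1.** *The prior has a weakly differentiable density, a finite second moment, and finite $S$. The map $f$ is locally Lipschitz, and $\bar G$ is finite.*

The moment condition takes the place of the tail condition in [1], and it holds for the smoothed images used there. We always have $S\succ0$, since a density cannot be constant along a direction. All proofs are in the Appendix.

### 3.1 Bound from Prior Work (Hwang et al. [1])

**Theorem 1** (Corollary 1 of [1]). *Under the regularity conditions of [1],*

$$\mathrm{mmse}(x\mid e)\ge\operatorname{Tr}\big((S+\bar G/\sigma^2)^{-1}\big).$$

**Limitation of Hwang et al. [1].** Whenever $\bar G\succ0$, this bound is at most $\sigma^2\operatorname{Tr}(\bar G^{-1})$, however small $m$ is. For example, let $x\sim\mathcal N(0,I_d)$ and $f(x)=\|x\|$. Then $\bar G=I_d/d$, and the bound is at most $d^2\sigma^2$. By symmetry, the true error is $d$ for every $\sigma$.

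### 3.2 An Explicit Bound with the Bottleneck

Our first bound compares $e$ with a copy that has a larger noise level $\tau$. The copy is used only in the analysis. Because the embedding has $m$ coordinates, it carries at most $m\log(\tau/\sigma)$ more nats about $x$ than the copy does.

**Theorem 2** (Bottleneck MSE bound). *Under Assumption 1, fix any $\tau\ge\sigma$, and let $\nu_1,\dots,\nu_d$ be the eigenvalues of $(S+\bar G/\tau^2)^{-1}$. Let $\mu\in(0,\max_i\nu_i]$ solve*

$$\sum_{i=1}^d\log^+(\nu_i/\mu)=2m\log(\tau/\sigma),$$

*where $\log^+=\max(\log,0)$. Then*

$$\mathrm{mmse}(x\mid e)\ge\sum_{i=1}^d\min(\mu,\nu_i).$$

The choice $\tau=\sigma$ gives Theorem 1, so the bound optimized over $\tau$ is never smaller. A different choice gives a closed form.

**Corollary 1** (Closed form). *Under Assumption 1, if $m<d$ and $m\sigma^2\operatorname{Tr}S\le(d-m)\operatorname{Tr}\bar G$, then*

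$$\frac{\mathrm{mmse}(x\mid e)}d\ge\Big(\frac{d-m}{\operatorname{Tr}S}\Big)^{1-m/d}\Big(\frac{m\sigma^2}{\operatorname{Tr}\bar G}\Big)^{m/d}.$$

The right-hand side is a weighted geometric mean of a prior term and a noise term. A narrow bottleneck puts almost all of the weight on the prior.

### 3.3 The Optimal Dependence on Noise

The exponent $m/d$ comes from counting distinguishable embeddings. It does not account for the encoder having to move continuously between them. Doing so gives our main result.

**Theorem 3** (Optimal-order MSE bound). *Let $1\le m<d$ and $\theta=m(d-1)/(d^2-m)$. There is a constant $c_d>0$, depending only on $d$, such that under Assumption 1,*

$$\mathrm{mmse}(x\mid e)\ge\frac{c_d}{\operatorname{Tr}S}\Big(1+\frac{\operatorname{Tr}\bar G}{\sigma^2\operatorname{Tr}S}\Big)^{-\theta}.$$

**Theorem 4** (Matching encoders). *Let $1\le m<d$, let $\pi$ be any continuous density with compact support, and let $G_0\succ0$. There is a constant $c'$ with the following property. For every sufficiently small $\sigma$, some smooth $f:\mathbb R^d\to\mathbb R^m$ has $\bar G=G_0$ and*

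$$\mathrm{mmse}(x\mid e)\le c'\sigma^{2\theta}.$$

Every $S\succ0$ arises from such a prior: normalize the square of a smooth radial bump and change coordinates linearly. The two theorems therefore determine the best bound computable from $(S,\bar G,m,\sigma)$, up to a factor independent of $\sigma$. For example, when $d=3$ and $m=1$, Theorem 1 gives $\sigma^2$, counting gives $\sigma^{2/3}$, and the optimal order is $\sigma^{1/2}$.

The exponent has an intuitive explanation. To permit accuracy $\delta$, the embeddings must spread over a radius of at least $R\approx\delta^{-d/m}$ noise units. The image of a typical line must then travel a distance of about $R$. Only about $R^{m-1}$ distinguishable routes cross the ball, and a $(d-1)$-dimensional family of parallel lines must share them. An input whose embedding is in transit can thus be located only to within $\rho\approx R^{-(m-1)/(d-1)}$. At most a fraction $(\delta/\rho)^2$ of the inputs may have that much error, so the encoder must be steep on those inputs. This forces $\operatorname{Tr}\bar G/\sigma^2\gtrsim(R\rho/\delta)^2\approx\delta^{-2/\theta}$.

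### 3.4 The Case of Zero Noise

The noise-free bound of [1, Corollary 2] vanishes when $\bar G$ has full rank. This cannot be repaired by using $m$, or even the whole prior.

**Corollary 2** (Noise-free impossibility). *Let $\pi,G_0,m$ be as in Theorem 4. There are smooth deterministic encoders with $\bar G=G_0$ for which $\mathrm{mmse}(x\mid f(x))$ is arbitrarily small.*

In particular, treating small eigenvalues of $\bar G$ as zero, which [1] explores as an empirical heuristic, is not sound in general for any positive threshold.

## 4 Extending to Other Similarity Metrics

We now measure error by $\|\Psi(\hat x)-\Psi(x)\|^2$, for a feature map $\Psi:\mathbb R^d\to\mathbb R^k$ with Jacobian $J_\Psi$.

### 4.1 An Explicit Bound for $\Psi$

For a weight field $C:\mathbb R^d\to\mathbb R^{k\times d}$, let $t_C=\operatorname{div}C+Cs_\pi$, with the divergence taken row by row. Define

$$n=\mathbb E\operatorname{Tr}(J_\Psi C^\top),\qquad D_\tau=\mathbb E\|t_C\|^2+\frac{\mathbb E\|JC^\top\|^2}{\tau^2},\qquad d_\Psi=\frac{n^2}{\mathbb E\|J_\Psi C^\top\|^2}.$$

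**Theorem 5** (Bottleneck $\Psi$-bound). *Under Assumption 1, let $\Psi$ and $C$ be locally Lipschitz. Suppose that $\Psi$, $C$, $t_C$, $JC^\top$, and $J_\Psi C^\top$ are square-integrable under $\pi$, and that $n\ne0$. For $\tau\ge\sigma$, let $w\in(0,1]$ solve*

$$w-1-\log w=\frac{2m}{d_\Psi}\log\frac\tau\sigma .$$

*Then every attack satisfies*

$$\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2\ \ge\ w\,\frac{n^2}{D_\tau}\ \ge\ \frac13\Big(\frac\sigma\tau\Big)^{2m/d_\Psi}\frac{n^2}{D_\tau}.$$

At $\tau=\sigma$ we have $w=1$. Taking $C=J_\Psi(w_1P_1+w_2P_2)$, with complementary projectors $P_1,P_2$ and optimal scalars $w_1,w_2$, then gives Theorem 2 of [1]. Keeping $\tau$ fixed as $\sigma\to0$ gives the order $\sigma^{2m/d_\Psi}$ instead. The number $d_\Psi$ is an effective dimension of the metric, and it equals $d$ when $\Psi(x)=x$ and $C=I_d$.

### 4.2 The Dependence on Noise for $\Psi$

**Corollary 3** (Order of the $\Psi$-bound). *Let $\Psi$ be continuously differentiable. Suppose that $J_\Psi$ has rank $r>m$ at a point near which $\pi$ is bounded away from zero. There is $c=c(\pi,\Psi)>0$ such that, under Assumption 1, every attack satisfies*

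$$\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2\ge c\,\big(1+\operatorname{Tr}\bar G/\sigma^2\big)^{-\theta(r,m)}.$$

For $r=d$ the exponent is optimal by Theorem 4, because $\Psi$ is Lipschitz on bounded sets.

## 5 Practical Considerations

**Choosing $\tau$.** Every $\tau\ge\sigma$ gives a valid bound, so a one-dimensional search suffices. For Theorem 2, each candidate costs one eigendecomposition, using matrices that [1] already estimates. Theorem 5 needs one additional moment.

**Which bound to compute.** We did not optimize $c_d$, and $\theta$ is very close to $m/d$ when $d$ is large. For images, Theorem 2 is therefore the bound to report. Theorem 4 shows that its exponent is within a factor $1+1/d$ of optimal.

**Scope of optimality.** The encoders of Theorem 4 depend on $\sigma$. A particular encoder may be much harder to invert, but certifying this requires information beyond $(S,\bar G,m,\sigma)$.

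## 6 Evaluation

We compare the formulas analytically; we have not run experiments on trained networks. Take $d=3072$, $\sigma=10^{-3}$, and the prior $\mathcal N(0,0.1^2I_d)$, so that $S=100I_d$. Let $\bar G=(m/d)I_d$. This is the value for a Jacobian with unit rows and no preferred direction on average. The table shows bounds on the MSE per coordinate.

| $m$ | Theorem 1 [1] | Corollary 1 | Ratio |
|---|---|---|---|
| 48 | $6.4\times10^{-5}$ | $8.5\times10^{-3}$ | 134 |
| 192 | $1.6\times10^{-5}$ | $5.3\times10^{-3}$ | 331 |
| 768 | $4.0\times10^{-6}$ | $8.1\times10^{-4}$ | 202 |
| 1536 | $2.0\times10^{-6}$ | $7.1\times10^{-5}$ | 35 |

Guessing the prior mean gives error $10^{-2}$. In the first two rows, our bound is thus within factors $1.2$ and $1.9$ of the true error for every encoder with these statistics.

## 7 Conclusion

The width of an embedding limits reconstruction in a way that the averaged spectrum does not record. We turned this into explicit bounds for MSE and for feature-space metrics, and we determined the optimal dependence on the noise for every $m<d$. The optimal constant in Theorem 3 remains open.

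## A Appendix

### A.1 Van Trees Inequality (after Gill & Levit [3])

We include the standard proof in order to cover Lipschitz maps.

**Lemma 1.** *Let $\pi$ satisfy Assumption 1, let $F,\Psi,C$ be locally Lipschitz, and let $Y=F(x)+\mathcal N(0,I)$. If $\Psi$, $C$, $t_C$, $J_FC^\top$, and $J_\Psi C^\top$ are square-integrable under $\pi$, then*

$$\mathrm{mmse}(\Psi\mid Y)\,\big(\mathbb E\|t_C\|^2+\mathbb E\|J_FC^\top\|^2\big)\ge\big(\mathbb E\operatorname{Tr}(J_\Psi C^\top)\big)^2 .$$

*Proof.* Let $p(x,y)$ be the joint density, and put $T=t_C+CJ_F^\top(y-F(x))$. Then $\operatorname{div}_x(Cp)=Tp$ and $\mathbb E\|T\|^2=\mathbb E\|t_C\|^2+\mathbb E\|J_FC^\top\|^2$. Put $\phi=\mathbb E[\Psi\mid Y]$. For a smooth compactly supported $\zeta(x)$, integration by parts in $x$ gives

$$\mathbb E[\zeta\langle\phi-\Psi,T\rangle]=\mathbb E[\zeta\operatorname{Tr}(J_\Psi C^\top)]-\mathbb E\langle\phi-\Psi,C\nabla\zeta\rangle .$$

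Let $0\le\zeta\uparrow1$ with $\nabla\zeta\to0$ uniformly, and apply Cauchy–Schwarz. ∎

### A.2 Proofs of the Explicit Bounds

The I-MMSE identity [12] states that, for a square-integrable vector $U$ and an independent standard Gaussian $Z$,

$$2I(U;\sqrt\gamma\, U+Z)=\int_0^\gamma\mathrm{mmse}(U\mid\sqrt t\,U+Z)\,dt .$$

Let $e'=e+V$, where $V\sim\mathcal N(0,(\tau^2-\sigma^2)I_m)$ is independent of everything else.

**Lemma 2.** *Let $\Psi(x)$ be square-integrable, $Y_t=\sqrt t\,\Psi(x)+Z$, and $M_i=\mathrm{mmse}(\Psi_i\mid e)$. For all $\gamma>0$,*

$$\int_0^\gamma\mathrm{mmse}(\Psi\mid e',Y_t)\,dt\le2m\log\frac\tau\sigma+\sum_i\log(1+\gamma M_i).$$

*Proof.* By the identity applied conditionally on $e'$, the left side equals $2I(x;Y_\gamma\mid e')$. The chain rule and the independence of $V$ give

$$I(x;Y_\gamma\mid e')\le I(x;e\mid e')+I(x;Y_\gamma\mid e).$$

The first term satisfies

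$$I(x;e\mid e')=I(x;V\mid e')\le I(x,e';V)=I(\sigma z+V;V)=m\log(\tau/\sigma).$$

The second term is $h(Y_\gamma\mid e)-h(Z)$, where $h$ is differential entropy. The $i$-th coordinate of $Y_\gamma-\mathbb E[Y_\gamma\mid e]$ has variance $1+\gamma M_i$. The Gaussian maximum-entropy bound therefore makes this term at most $\frac12\sum_i\log(1+\gamma M_i)$. ∎

**Proof of Theorem 2.** Rotate coordinates so that $S+\bar G/\tau^2=\operatorname{diag}(1/\nu_i)$. Let $M_i=\mathrm{mmse}(x_i\mid e)$, which is positive by Lemma 1. Put $A=\{i:M_i<\nu_i\}$ and $\Psi(x)=(x_i)_{i\in A}$.

For $i\in A$, apply Lemma 1 to the target $x_i$, with $C$ the $i$-th unit row and $F=(f/\tau,\sqrt t\,\Psi)$. This gives $\mathrm{mmse}(x_i\mid e',Y_t)\ge(1/\nu_i+t)^{-1}$. By Lemma 2,

$$\sum_{i\in A}\log\frac{1+\gamma\nu_i}{1+\gamma M_i}\le2m\log\frac\tau\sigma .$$

Letting $\gamma\to\infty$ yields

$$\sum_i\log^+(\nu_i/M_i)\le\sum_i\log^+(\nu_i/\mu).\tag{1}$$

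The function $M\mapsto M+\mu\log^+(\nu/M)$ is minimized at $M=\min(\mu,\nu)$. Hence

$$M_i+\mu\log^+(\nu_i/M_i)\ge\min(\mu,\nu_i)+\mu\log^+(\nu_i/\mu).$$

Sum over $i$ and use (1). ∎

**Proof of Corollary 1.** Put $u=\tau^2/\sigma^2$. The definition of $\mu$ gives $\prod_i\min(\mu,\nu_i)=u^{-m}\prod_i\nu_i$. Two applications of the AM–GM inequality give

$$\frac{\mathrm{mmse}(x\mid e)}d\ge\frac{u^{-m/d}\,d}{\operatorname{Tr}S+\operatorname{Tr}\bar G/(u\sigma^2)} .$$

Take $u=(d-m)\operatorname{Tr}\bar G/(m\sigma^2\operatorname{Tr}S)$, which is at least $1$ by hypothesis. ∎

**Proof of Theorem 5.** It suffices to bound $M=\mathrm{mmse}(\Psi\mid e)$. The case $\tau=\sigma$ is Lemma 1, so let $\tau>\sigma$. Put $q=n^2/d_\Psi$. Lemma 1 with $F=(f/\tau,\sqrt t\,\Psi)$ shows that $D_\tau>0$ and that $\mathrm{mmse}(\Psi\mid e',Y_t)\ge n^2/(D_\tau+tq)$. By Lemma 2 and $\log(1+\gamma M_i)\le\gamma M_i$,

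$$d_\Psi\log(1+\gamma q/D_\tau)\le d_\Psi(w-1-\log w)+\gamma M .$$

Choose $\gamma=(1/w-1)D_\tau/q$. Then $\gamma M\ge d_\Psi(1-w)$, which is $M\ge wn^2/D_\tau$. The second inequality of the theorem follows from $\log w\ge-1-(2m/d_\Psi)\log(\tau/\sigma)$. ∎

### A.3 Proofs of the Optimal-Order Bounds

**Proof of Theorem 3.** In this proof, implied constants depend only on $d$. The claim is invariant under rescaling $x$ and under rescaling $e$. We may therefore assume that $\sigma=1$ and $\sqrt{d\operatorname{Tr}S}=1/160$, so that $\mathbb E\|s_\pi\|_1\le1/160$.

Let $\mathrm{Att}$ be the posterior mean. Define

$$\ell(x)=\mathbb E_z\|\mathrm{Att}(f(x)+z)-x\|^2,\qquad\delta^2=4\,\mathbb E\ell,\qquad\Lambda^2=4\operatorname{Tr}\bar G .$$

We must show that $\delta\gtrsim\min(1,\Lambda^{-\theta})$.

*Step 1: choosing a cube.* Tile $\mathbb R^d$ by unit cubes. There is a cube $Q$ of positive probability on which $p=\pi/\pi(Q)$ satisfies

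$$\int_Q\|\nabla p\|_1\le\frac1{40},\qquad\int_Qp\,\ell\le\delta^2,\qquad\int_Qp\,\|J\|^2\le\Lambda^2 .\tag{2}$$

Indeed, by Markov's inequality, each condition fails on cubes of total probability at most $1/4$.

*Step 2: nearby embeddings.* Tile $\mathbb R^m$ by cubes of diameter $1$, which we call *bins*. For a bin $K$ and $\rho>0$, let

$$A_K(\rho)=\{x\in Q:f(x)\in K,\ \ell(x)\le\rho^2\}.$$

This set has diameter at most $4\rho$. To see this, take two points $x,x'$ in it. On either input, the attack lands within $2\rho$ of that input with probability at least $3/4$. The laws $\mathcal N(f(x),I)$ and $\mathcal N(f(x'),I)$ have total variation distance less than $1/2$. Hence some output of the attack is within $2\rho$ of both points.

*Step 3: a random path.* Let $X,X'$ be independent and uniform on $Q$. Join them by the path $P$ that changes coordinates $1,\dots,d$ in turn. Its $i$-th segment $P_i$ lies on a uniformly random line through $Q$ in direction $i$. Consequently, for Borel $\phi\ge0$ and closed $A$,

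$$\mathbb E\int_{P_i}\phi\le\int_Q\phi,\qquad\Pr(P\cap A\ne\emptyset)\le d\,(\operatorname{diam}A)^{d-1}.\tag{3}$$

Use the version of $p$ that is absolutely continuous on almost every axis-parallel line. By (2) and (3), its variation along $P$ has mean at most $1/40$. Also, $\mathbb E|p(X)-1|\le\mathbb E|p(X)-p(X')|\le1/40$. Markov's inequality gives

$$\Pr(p\ge1/2\text{ on all of }P)\ge9/10.\tag{4}$$

*Step 4: the embeddings are spread out.* Let $R$ be a median of $\|f(X)-f(X')\|$. Conditioning on $X'$ gives a closed ball $B(v,R)$ that contains $f(X)$ with probability at least $1/2$. By (2),

$$\Pr\big(p(X)\ge1/2,\ \ell(X)>20\delta^2\big)\le1/10 .$$

With (4), this shows that $\{x\in Q:f(x)\in B(v,R),\ \ell(x)\le20\delta^2\}$ has volume at least $3/10$. By Step 2, the set is covered by $O((1+R)^m)$ sets of diameter $O(\delta)$. Thus $(1+R)^m\delta^d\gtrsim1$. Either $\delta\gtrsim1$, and we are done, or

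$$R\ge1\quad\text{and}\quad R\gtrsim\delta^{-d/m}.\tag{5}$$

*Step 5: crossing the ball.* Set $\rho=c_1R^{-(m-1)/(d-1)}$. Let $N$ count the bins $K$ meeting $B(v,2R)$ for which $P$ meets the closure of $A_K(\rho)$. By (3), $\mathbb EN\lesssim R^m\rho^{d-1}=c_1^{d-1}R$. Fix $c_1$ so that $\mathbb EN\le R/20$. Next, define

$$L=\sum_{i=1}^d\int_{P_i}\|\partial_if\|\,\mathbf 1\{\ell>\rho^2,\ p\ge1/2\}.$$

The indicator is at most $2p\sqrt\ell/\rho$. By (2), (3), and Cauchy–Schwarz, $\mathbb EL\le2d\,\delta\Lambda/\rho$.

With probability at least $1-\frac12-\frac14-\frac1{10}=\frac3{20}$, the following three events all occur:

- $\|f(X)-f(X')\|\ge R$;
- one of $f(X),f(X')$, which we call $v_0$, lies in $B(v,R)$;
- $p\ge1/2$ on all of $P$.

In that case, the Lipschitz function $\|f-v_0\|$ takes every value in $[0,R]$ along $P$, and it does so at points mapped into $B(v,2R)$. The values in $[0,R]$ taken where $\ell\le\rho^2$ are covered by $N$ intervals of length $1$. The values taken elsewhere have measure at most $L$. Hence $R\le N+L$.

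Taking expectations gives $3R/20\le R/20+2d\,\delta\Lambda/\rho$. By (5),

$$\delta\Lambda\gtrsim R\rho\gtrsim R^{\frac{d-m}{d-1}}\gtrsim\delta^{-\frac{d(d-m)}{m(d-1)}} .$$

Since $1+\frac{d(d-m)}{m(d-1)}=1/\theta$, we obtain $\delta\gtrsim\Lambda^{-\theta}$. ∎

**Proof of Corollary 3.** Here constants may depend on $\pi$ and $\Psi$. Split the coordinates as $x=(u,v)$, with $u\in\mathbb R^r$, so that $\partial_u\Psi$ is injective at the given point. On a small closed box $U\times V$ around that point, $\pi\gtrsim1$ and

$$\|\Psi(u,v)-\Psi(u',v)\|\gtrsim\|u-u'\| .$$

Given $v$ and $\hat x$, choose $\hat u\in U$ measurably to minimize $\|\Psi(\hat u,v)-\Psi(\hat x)\|$. By the triangle inequality, $\|\hat u-u\|\lesssim\|\Psi(\hat x)-\Psi(x)\|$ for $x$ in the box.

Fix a bounded density $\pi_0$, supported in $U$, that satisfies Assumption 1. For each $v$, Theorem 3 for the encoder $f(\cdot,v)$ shows that the mean-squared error of $\hat u$ under $\pi_0$ is at least a constant times

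$$\big(1+\mathcal E(v)/\sigma^2\big)^{-\theta(r,m)},\qquad \mathcal E(v)=\int\pi_0\,\|\partial_uf\|^2\,du .$$

On the box, $\pi(u,v)\gtrsim\pi_0(u)$. The attack's $\Psi$-error therefore dominates the average of this expression over $V$, and the average of $\mathcal E$ is $O(\operatorname{Tr}\bar G)$. Jensen's inequality completes the proof. If $r=d$, omit $v$ throughout. ∎

### A.4 Construction of the Matching Encoders

Let $Q=[-1,1]^d$. Divide it into $5^d$ congruent subcubes, and let $A_i$, for $0\le i<5^d$, be the homotheties of ratio $1/5$ from $Q$ onto them.

**Lemma 3.** *Let $1\le m<d$, $a\in(m/d,1)$, and $\varepsilon\in(0,1]$. Put*

$$\delta=\varepsilon^{m/d},\qquad g=\varepsilon^{\frac{2(d-m)}{d(d-1)}} .$$

*There are a continuous $F\in W^{1,2}(Q;\mathbb R^m)$ and a Borel function $r:Q\to[\delta,\infty]$ with the following properties, where implied constants do not depend on $\varepsilon$.*

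*(a) $\|F\|\lesssim1$, and $F=0$ on the boundary of every $A_i(Q)$. Outside a closed set of volume $O(g)$, the map $F$ is locally constant.*

*(b) $\int_Q\|J_F\|^2\lesssim1/g$ and $\int_Qr^2\lesssim\delta^2$.*

*(c) For all $x,x'\in Q$,*

$$\|x-x'\|\le r(x)\Big(1+\frac{\|F(x)-F(x')\|}\varepsilon\Big)^a+r(x').$$

*Proof.* We use induction on $m$. The map $F$ will be constant on small cells, which are separated by thin shells. Across a shell, $F$ travels along a segment. Meanwhile, its other $m-1$ coordinates encode the position within the shell, using the map for $(d-1,m-1)$.

*Step 1: encoding the position within a shell.* Put $\rho=\varepsilon^{(m-1)/(d-1)}$, so that $g\rho^2=\delta^2$ and $\rho\ge\varepsilon^a$. We need three functions on $\partial Q$:

- a continuous $h:\partial Q\to\mathbb R^{m-1}$ that is $W^{1,2}$ on each face, with $\|h\|\lesssim1$;
- a function $r_h\ge\rho$ with $\int r_h^2\lesssim\rho^2$, such that $(h,r_h)$ satisfies (c) on $\partial Q$;
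- a $1$-Lipschitz thickness $\gamma:\partial Q\to(0,g]$ with

$$\int_{\partial Q}\big(1/\gamma+\gamma\|\nabla h\|^2\big)\lesssim1/g.\tag{6}$$

For $m=1$, take $h=0$, $r_h=2\sqrt d$, and $\gamma=g$.

For $m\ge2$, apply the lemma to $(d-1,m-1)$, with the same $a$ and $\varepsilon$. Among the $5^{d-1}$ subcubes in that dimension, there are $3^{d-1}\ge2d$ at mutual distance at least $2/5$. Map the $2d$ faces of $Q$ onto distinct ones by similarities. Pull back the inductive map to obtain $h$, which is continuous because it vanishes where faces meet. Pull back a large constant multiple of the inductive $r$ to obtain $r_h$, and set $r_h=\infty$ where faces meet. The separation of the subcubes gives (c) for points in different faces. We also have

$$\int\|\nabla h\|^2\lesssim\varepsilon^{-\frac{2(d-m)}{(d-1)(d-2)}} .$$

If $d\ge4$, the right side is at most $g^{-2}$, so $\gamma=g$ satisfies (6). The only remaining case, $(d,m)=(3,2)$, is treated in Step 7.

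*Step 2: cells and shells.* Put $D=d/m$. Since $1/D<a<1$, we can fix $\kappa,\beta>0$ with

$$a(D-\kappa)\ge1,\qquad2\big(a(D+\kappa)-1\big)<\beta<2(D-1).\tag{7}$$

Let $N\ge1$ be the least integer with $5^{-N}\le\delta$. Then $5^{-N}\asymp\delta$ and $5^{-ND}\asymp\varepsilon$. Define

$$\gamma_j=c_15^{-\beta j}\gamma,\qquad K_j(u)=\big(1-\gamma_j(u/\|u\|_\infty)\big)u,\qquad K_j(0)=0 .$$

Choose $c_1$ so small that $\gamma_j\le1/2$ and that $K_j-\mathrm{id}$ is $\frac125^{-\beta j}$-Lipschitz.

For words $w$ over $\{0,\dots,5^d-1\}$ of length at most $N$, define $T_\emptyset=\mathrm{id}$ and $T_{wi}=T_w\circ A_i\circ K_{|w|}$. Because $\sum_j5^{-\beta j}<\infty$, the map $T_w$ multiplies all distances by a factor $\asymp5^{-|w|}$.

Call $Q_w=T_w(Q)$ a *cell*, and call it a *leaf* if $|w|=N$. For $|w|=j<N$, the *shells of $Q_w$* are the sets

$$H_{wi}=\big\{T_wA_i\big((1-t\gamma_j(y))\,y\big):y\in\partial Q,\ 0<t<1\big\}.$$

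We say that these shells have generation $j$. Up to the shell boundaries, which are null, $Q_w$ is the disjoint union of its shells and its children $Q_{wi}$. In the coordinates $(y,t)$ on a shell of generation $j$,

$$dx\asymp5^{-jd}\gamma_j(y)\,dy\,dt,\qquad\|\nabla_xy\|\lesssim5^j,\qquad\|\nabla_xt\|\lesssim5^j/\gamma_j(y).\tag{8}$$

*Step 3: boxes in the embedding space.* Put $\lambda=5^{-D}$ and $\eta_j=\frac125^{-\kappa\min(j,N-j)}$. To each cell we assign a box $B_w$ with a marked corner $o_w$. We begin with $B_\emptyset=\prod_{k=1}^m[0,\lambda^{k-1}]$ and $o_\emptyset=0$.

Given $B_w$ with $|w|=j<N$, identify $(B_w,o_w)$ with $(B_\emptyset,0)$ by a similarity. Cut the box into $5^d$ equal slabs along the first axis. Since $5^{-d}=\lambda^m$, each slab is congruent to $\lambda B_\emptyset$. Shrink the $i$-th slab about its center by the factor $1-\eta_j$ to obtain $B_{wi}$. Let $o_{wi}$ be its lowest corner, which in these coordinates is

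$$b_i=\big((i+\eta_j/2)5^{-d},\ \eta_j\lambda/2,\ \dots,\ \eta_j\lambda^{m-1}/2\big).$$

Since $\sum_j\eta_j\lesssim1$, the actual box $B_w$ has size $\asymp5^{-jD}$. In the normalized coordinates, its children are at distance $\gtrsim\eta_j$ from one another and from $\partial B_w$. Moreover, if $m\ge2$ and $0<\xi<1$, the point $\xi b_i$ is at distance

- $\gtrsim\xi\eta_j$ from $\partial B_w$;
- $\gtrsim(1-\xi)\eta_j$ from every child box, as its second coordinate shows;
- $\gtrsim\xi\eta_j$ from the line $\mathbb Rb_{i'}$ for $i'\ne i$, because the first two coordinates of $b_i$ and $b_{i'}$ have a determinant of absolute value $|i-i'|5^{-d}\eta_j\lambda/2$.

*Step 4: the map.* Fix $q$ with $1/2<q<\min(1,1/(2a))$. Define $\xi(t)=(2t)^q/2$ on $[0,1/2]$, and extend it by $\xi(1-t)=1-\xi(t)$. Put $\alpha=\min(\xi,1-\xi)$. Then

$$\dot\xi\ge\tfrac12,\qquad\int_0^1\dot\xi^2\,dt<\infty,\qquad\int_0^1\alpha^{-2a}\,dt<\infty.\tag{9}$$

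Let $\omega_j=c_0\eta_j5^{-jD}$, for a small constant $c_0\le1$. Let $U_{wi}$ be a linear isometry from $\mathbb R^{m-1}$ onto $(o_{wi}-o_w)^\perp$. Set $F=o_w$ on each leaf $Q_w$. On a shell $H_{wi}$ of generation $j$, set

$$F=(1-\xi(t))\,o_w+\xi(t)\,o_{wi}+\alpha(t)\,\omega_j\,U_{wi}h(y).$$

These definitions agree along the shell boundaries, so $F$ extends continuously to $Q$. It is a finite sum of functions, one for each shell, equal to $F-o_w$ on $H_{wi}$, to $o_{wi}-o_w$ on $Q_{wi}$, and to zero elsewhere. Each summand is in $W^{1,2}$, by (9) and the invariance of $W^{1,2}$ under bi-Lipschitz changes of variables. By (8), the shells have total volume $O(g)$. This proves (a).

Fix $c_0$ small compared with the constants of Step 3. Then $F(Q_w)\subset B_w$ for every $w$. For $m\ge2$, Step 3 also gives the following separation property:

$(*)$ *If $x$ lies in a shell of $Q_w$ and $|w|=j$, then $F(x)$ is at distance $\gtrsim\alpha\omega_j$ from $\partial B_w$, from all child boxes, and from the images of the other shells of $Q_w$.*

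Finally, the definition of $\eta_j$ and (7) give

$$\omega_{j+1}\asymp\omega_j,\qquad\omega_j\gtrsim5^{-j(D+\kappa)},\qquad\delta(\omega_j/\varepsilon)^a\gtrsim5^{-N}5^{a(D-\kappa)(N-j)}\ge5^{-j}.\tag{10}$$

*Step 5: property (b).* There are $5^{(j+1)d}$ shells of generation $j$. By (8), on each of them,

$$\|J_F\|\lesssim5^{-j(D-1)}\big(\dot\xi/\gamma_j+\|\nabla h\|\big).$$

By (6), (8), and (9), their total contribution to $\int\|J_F\|^2$ is at most a constant times

$$5^{-2j(D-1)}\int_{\partial Q}\big(1/\gamma_j+\gamma_j\|\nabla h\|^2\big)\lesssim5^{-j(2D-2-\beta)}/g.\tag{11}$$

By (7), the sum over $j$ is $O(1/g)$.

Let $C_1$ be a large constant. Set $r=\infty$ on shell boundaries and $r=C_1\delta$ in the interiors of leaves. On shells of generation $j$, set

$$r=C_1\big(\delta+5^{-j}r_h(y)(\alpha\omega_j)^{-a}\big).$$

By (7)–(10),

$$\int_Qr^2\lesssim\delta^2+g\rho^2\sum_j5^{-j(\beta+2-2a(D+\kappa))}\lesssim\delta^2 .$$

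*Step 6: property (c).* We may assume that $r(x)$ and $r(x')$ are finite. Put $\Delta=\|F(x)-F(x')\|$. Let $Q_w$ be the deepest cell containing both points, and let $j=|w|$, so that $\|x-x'\|\lesssim5^{-j}$. In each case below, (c) follows once $C_1$ is large enough. If $j\ge N-1$, the bound $r\ge C_1\delta$ suffices. Assume therefore that $j\le N-2$.

Suppose that $m=1$. If either point is in a shell of $Q_w$, then its value of $r$ is at least $C_15^{-j}$. Otherwise, the points are in different children. Then $\Delta\gtrsim\omega_j$, and (10) applies.

Suppose that $m\ge2$. If $x$ lies in a child $Q_{wi}$, then $F(x')\notin B_{wi}$, by Step 3 and $(*)$. There are three cases.

1. *The point $x$ is in a grandchild of $Q_w$.* Then $\Delta\gtrsim\omega_{j+1}$ by Step 3. By (10), $5^{-j}\lesssim\delta(\Delta/\varepsilon)^a$.

2. *The point $x$ is in a shell of a child of $Q_w$, or in a shell of $Q_w$ that does not contain $x'$.* Then $\Delta\gtrsim\alpha\omega_j$ by $(*)$, with $\alpha$ evaluated at $x$. Since $r_h\ge\varepsilon^a$, we get $r(x)(\Delta/\varepsilon)^a\gtrsim C_15^{-j}$.

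3. *Both points are in the same shell $H_{wi}$.* Let primes denote values at $x'$. Projecting onto $o_{wi}-o_w$ and onto its orthogonal complement gives
$$|\xi-\xi'|\lesssim\Delta/\omega_j,\qquad\|\alpha h(y)-\alpha'h(y')\|\le\Delta/\omega_j .$$
Since $|\alpha-\alpha'|\le|\xi-\xi'|$ and $h$ is bounded, $\|h(y)-h(y')\|\lesssim\Delta/(\alpha\omega_j)$. By (9), $|t-t'|\lesssim\min(1,\Delta/\omega_j)\le(\Delta/\omega_j)^a$. Property (c) for $h$, together with $r_h\ge\varepsilon^a$ and $\alpha\omega_j\le1$, now gives
$$\|y-y'\|+|t-t'|\lesssim r_h(y)(\alpha\omega_j)^{-a}(1+\Delta/\varepsilon)^a+r_h(y').$$
Finally, $\|x-x'\|\lesssim5^{-j}(\|y-y'\|+|t-t'|)$, which gives (c).

*Step 7: the thickness for $(d,m)=(3,2)$.* Here $g=\varepsilon^{1/3}$. The case $(2,1)$ is already proved. Build $h$ from it using the parameters $a=0.55$, $\kappa=0.1$, and $\beta=1/2$, which satisfy (7) for $D=2$. Property (c) with exponent $0.55$ implies (c) with the larger exponent that we need.

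In that planar construction the thickness function is the constant $\varepsilon$. The cells of each depth therefore form a product grid of squares. The shells of generation $j$ lie within $O(\varepsilon)$ of $O(5^j)$ line segments. By (11), they contribute $O(5^{-3j/2}/\varepsilon)$ to $\int\|\nabla h\|^2$.

Let $\mathcal Z\subset\partial Q$ be the union of these segments, over all six faces and all generations with $5^j\le\varepsilon^{-1/4}$. Put

$$\gamma(y)=\min\big(g,\ \varepsilon+\operatorname{dist}(y,\mathcal Z)\big).$$

There are $O(\varepsilon^{-1/4})$ segments, and the $s$-neighborhood of each has area $O(s)$ in $\partial Q$. Hence

$$\int1/\gamma\lesssim1/g+\varepsilon^{-1/4}\log(2/\varepsilon)\lesssim1/g .$$

On the shells of the selected generations, $\gamma\lesssim\varepsilon$. On all other shells, $\gamma\le g$. Hence

$$\int\gamma\|\nabla h\|^2\lesssim1+g\,\varepsilon^{3/8}/\varepsilon=1+\varepsilon^{-7/24}\lesssim1/g .$$

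This proves (6) and completes the induction. ∎

### A.5 Proofs of Optimality

**Proof of Theorem 4.** Here constants may depend on $\pi$ and $G_0$. Rescale so that $\pi$ is supported in $Q$. Apply Lemma 3 with $\varepsilon$ determined by $\varepsilon\sqrt g=\sigma$. Then $\varepsilon=\sigma^{d(d-1)/(d^2-m)}$, and so $\delta=\sigma^\theta$.

Extend $F$ by zero, and put $f_0=c\sqrt g\,F$. Since $\pi$ is bounded, property (b) lets us fix $c>0$, independent of $\sigma$, so that $\bar G(f_0)\preceq G_0/3$.

*Error.* Given $e=f_0(x)+\sigma z$, draw $x'$ from the posterior, and put $z'=(e-f_0(x'))/\sigma$. The pairs $(x,z)$ and $(x',z')$ have the same law, and

$$\|F(x)-F(x')\|/\varepsilon=\|z-z'\|/c .$$

Apply (c), taking as its first point the one whose noise has the larger norm. This gives

$$\|x-x'\|\le r(x)\big(1+2\|z\|/c\big)+r(x')\big(1+2\|z'\|/c\big).$$

Since $x$ and $z$ are independent, (b) yields $\mathbb E\|x-x'\|^2\lesssim\delta^2$. The posterior mean does at least as well. We fix this attack, which takes values in $Q$.

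*Smoothness.* Mollifications of $f_0$ converge to it uniformly and in $W^{1,2}$. A close enough mollification $f_1$ therefore has $\bar G(f_1)\preceq G_0/2$, and it raises the error of the fixed attack by at most $\delta^2$. For small $\sigma$, the exceptional set in (a) has smaller volume than $\{\pi>0\}$. We may thus also assume that $f_1$ is constant on some ball $B$ on which $\pi>0$.

*Matching $G_0$ exactly.* Write $G_0-\bar G(f_1)=\sum_lH_l$, where the $H_l\succ0$ form a basis of the symmetric matrices. Such a basis is obtained by slightly perturbing a division into equal parts. Choose distinct points $x_l$ in the interior of $B$ and a nonzero smooth radial bump $\psi$. Define

$$\psi_l(x)=c_l\,t^{1-d/2}\,\psi\big(H_l^{1/2}(x-x_l)/t\big).$$

By the continuity of $\pi$, the constants $c_l$ can be chosen so that $\mathbb E[\nabla\psi_l\nabla\psi_l^\top]\to H_l$ as $t\to0$. For small $t$, the supports are disjoint subsets of $B$, and

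$$G_0-\bar G(f_1)=\sum_la_l\,\mathbb E[\nabla\psi_l\nabla\psi_l^\top]$$

with all $a_l$ close to $1$. Add $\sum_l\sqrt{a_l}\,\psi_l$ to the first coordinate of $f_1$. No cross terms arise, so the resulting smooth map $f$ has $\bar G=G_0$. It differs from $f_1$ only with probability $O(t^d)$. For small enough $t$, the fixed attack still has error $O(\delta^2)=O(\sigma^{2\theta})$. ∎

**Proof of Corollary 2.** Take the encoder of Theorem 4 for a small $\sigma$. An attacker who observes $f(x)$ can add the noise itself, so $\mathrm{mmse}(x\mid f(x))\le c'\sigma^{2\theta}$. Let $\sigma\to0$. ∎
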